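# Beating complete enumeration for approximate and randomly perturbed eigenvalue complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** An eigenvalue complementarity problem with $m$ sign-constrained variables can be solved by examining its $2^m$ complementarity patterns. It is shown that this count can be improved by a superpolynomial factor, with no symmetry or sparsity assumption. For matrices of norm at most one and $\log_2(64m)\le b\le cm^{1/19}$, a randomized algorithm approximates all the complementary eigenvalues with backward error $2^{-b}$. Up to a polynomial factor, its time is $2^{m-cm^{1/4}/b^{15/4}}$, where $c>0$ is an absolute constant. When all $n$ variables are sign-constrained and both matrices carry Gaussian noise of size at least $2^{-cn^{1/15}}$, the problem is solved exactly, with high probability, in time $2^{n-\Omega(n^{1/15})}$ up to a polynomial factor. In contrast, the RLT-based branch-and-bound method can require $\Omega(2^n/\sqrt n)$ nodes to search a given interval. The results are asymptotic, and the exact problem in the worst case remains open.

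**Keywords** Complementarity · Eigenvalue problems · Exponential algorithms · Smoothed analysis

## 1 Introduction

Let $A$ and $B$ be real matrices of order $n$, with $B$ positive definite and neither necessarily symmetric. Let $J\subseteq\{1,\dots,n\}$ have $m$ elements and complement $\bar J$. The Generalized Eigenvalue Complementarity Problem GEiCP$_J$ asks for $\lambda>0$ and $x\ne0$ such that

$$
w=(\lambda B-A)x,\qquad x_J\ge0,\quad w_J\ge0,\quad x_J^Tw_J=0,\quad w_{\bar J}=0. \tag{1}
$$

Such a $\lambda$ is a *complementary eigenvalue*, and the case $m=n$ is denoted by EiCP. The problem describes directional instabilities of elastic systems in frictional contact [17]. Deciding whether it has a solution is NP-hard [18].

Júdice, Sherali and Ribeiro [13] noted that (1) can be solved by complete enumeration. In order to avoid this, they designed a branch-and-bound method (BBRLT) based on the Reformulation–Linearization Technique. Other tree searches followed [11, 14], as did Newton-type methods [2]. These are often fast in practice, but none of them has a worst-case guarantee better than that of enumeration.

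Better bounds are known for special problems, such as expected time $O(1.4143^n)$ for the linear complementarity problem (LCP) with a P-matrix [10]. We know of no superpolynomial improvement over $2^m$ for general matrices, even when a residual such as $m^{-3}$ is tolerated. The slightly subexponential satisfiability algorithms announced in 2026 (see [16]) do not directly give one, since the natural encoding of a dense instance has at least $n^2$ variables. They are not used here.

Two such improvements are obtained in this paper. Throughout, $O^*$ hides a factor polynomial in the input length.

- For every rational pair $(A,B)$ scaled to norm at most one, and every $J$, all the complementary eigenvalues can be approximated with any inverse polynomial backward error in randomized time $O^*(2^{m-m^{1/4-o(1)}})$. A superpolynomial saving persists down to errors $2^{-cm^{1/19}}$ (Theorem 4).
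- After a very small Gaussian perturbation of both matrices, the EiCP can be solved *exactly*, with high probability, in time $O^*(2^{n-\Omega(n^{1/15})})$ (Theorem 5).

The closest earlier work concerns 0–1 programming, where Williams [23] improved on exhaustive search by the polynomial method. There, the $2^n$ candidate points are known in advance. In (1), each candidate solves a different linear system, and that system may be nearly singular.

Our approach has three ingredients. A random regularization assigns one well-conditioned candidate to each pattern. When all but about $\sqrt m$ complementarity choices have been made, the remaining candidates depend only on a small Schur complement and two related quantities. After rounding, exponentially many subproblems therefore share the same candidates, in the spirit of the table method of [5]. Finally, these subproblems are tested together, using the techniques of [1, 3] and fast matrix multiplication.

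Section 2 fixes the notion of approximate solution. The simultaneous test is developed in Sect. 3 and applied to complementarity patterns in Sect. 4. The two main theorems are proved in Sects. 5 and 6. A comparison with BBRLT and some conclusions close the paper.

## 2 Approximate solutions and complete enumeration

Norms are Euclidean or spectral unless otherwise indicated, and $e$ is a vector of ones. A pair $(A,B)$ is called *admissible* if it is rational, $B$ is positive definite, and $\|A\|,\|B\|\le1$. Dividing both matrices by the same number achieves the last condition without changing the eigenvalues.

It is convenient to write $\tau=1/(1+\lambda)\in(0,1)$ and

$$
Q(\tau)=(1-\tau)B-\tau A=\tau(\lambda B-A).
$$

Then $\|Q(\tau)\|\le1$ and $\|Q(\tau)-Q(\tau')\|\le2|\tau-\tau'|$.

An *$\varepsilon$-solution* is a triple $(\tau,x,w)$ such that $\tau\in(0,1)$, $x\neq0$, the last four conditions in (1) hold, and

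$$
\|Q(\tau)x-w\|\le\varepsilon\|x\|.
$$

This is a backward error. Indeed, the matrix $F=(w-Q(\tau)x)x^T/\|x\|^2$ has norm at most $\varepsilon$, and

$$
\big((1-\tau)(B+F)-\tau(A-F)\big)x=w. \tag{2}
$$

Thus $\lambda=(1-\tau)/\tau$ and $x$ solve (1) exactly for the pair $(A-F,B+F)$.

Let $z=(x_J,w_J)\in\mathbb R^{2m}$. A *pattern* is a set $T\subseteq\{1,\dots,2m\}$ that contains exactly one of $i$ and $m+i$ for each $i\le m$. It *carries* a solution if the corresponding $z$ vanishes outside $T$.

Let $I=I(T)$ index the components of $x$ that $T$ allows to be nonzero. A solution carried by $T$ satisfies $\det(\lambda B-A)_{II}=0$, and this polynomial is nonzero because $B_{II}$ is positive definite. For each positive root, the remaining conditions are decided by linear programs over a number field of degree at most $n$. These can be solved in polynomial time [7]. We call this the *exact test* of $T$. Complete enumeration applies it to every pattern and takes time $O^*(2^m)$.

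## 3 Testing many points against many systems of inequalities

The following result of Coppersmith [8] is used, in the form given in [22]: over $\mathbb F_2$, an $N\times R$ matrix and an $R\times N$ matrix with $R\le N^{1/10}$ can be multiplied in time $N^2(\log N)^{O(1)}$.

We also need a version of a construction of Alman and Williams [3], whose short proof is included.

**Lemma 1** *Let $k\ge2$ and $t\ge1$. One can draw at random a family of polynomials over $\mathbb F_2$ in $k$ variables with the following properties. Their number and the sum of their degrees are $O(\sqrt{kt}+t\log k)$. For every $\xi\in\{0,1\}^k$, a fixed polynomial-time rule recovers the integer $e^T\xi$ from their values at $\xi$, with probability at least $1-2(\log_2k+2)\exp(-t)$.*

*Proof* Let $\ell=\lceil\log_2k\rceil$ and $S_0=\{1,\dots,k\}$. For $j<\ell$, form $S_{j+1}$ by keeping each element of $S_j$ independently with probability $1/2$. Put $n_j=\sum_{i\in S_j}\xi_i$ for $j\le\ell$, and $n_{\ell+1}=0$.

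For $j<\ell$, the difference $n_j-2n_{j+1}$ is a sum of independent centered variables in $[-1,1]$, with total variance at most $k2^{-j}$. By Bernstein's inequality,

$$
|n_j-2n_{j+1}|\le r_j:=2\sqrt{k2^{-j}t}+2t
$$

except with probability $2\exp(-t)$. The same holds for $j=\ell$, since $n_\ell$ has mean at most one.

Let $q_j$ be the least power of two exceeding $2r_j$. When all these bounds hold, $n_j$ is determined by $n_{j+1}$ and $n_j\bmod q_j$. Hence the residues determine $n_0=e^T\xi$.

By Lucas' theorem, binary digit $i$ of $n_j$ equals $\binom{n_j}{2^i}\bmod2$. This is the elementary symmetric polynomial of degree $2^i$ in the variables indexed by $S_j$. The digits needed are those with $2^i<q_j$. Their degrees add up to less than $\sum_jq_j=O(\sqrt{kt}+t\log k)$. □

**Theorem 1** *For every integer $K\ge1$ there is $\kappa\in(0,1/2]$ with the following property. Let $s,b,g,t$ be positive integers with $s\le2^b$ and $g\le\kappa\sqrt s/b^{5/2}$. Consider $N=2^s$ indexed points $p\in\mathbb Z^k$, where $2\le k\le4s$, and $W$ systems, each consisting of at most $M\le2^{Kb}$ inequalities $a^Tp\ge0$. Let all the data be integers of absolute value less than $2^{Kb}$.*

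*Let $Z$ be the number of pairs formed by a system and a point that satisfies it. With probability at least $1-3WN2^{-t}$, a randomized algorithm lists exactly these pairs in time*

$$
\big(WN2^{-g}+Z+N^2\big)\operatorname{poly}(s,M,t).
$$

*Proof* The implied constants may depend on $K$. Note that $s\ge b^5$ and $g\le s/2$.

*Step 1: one inequality.* Write each positive integer $a_ip_i+2^{2Kb}$ in binary, with digits $\xi_{\beta i}$, $0\le\beta\le2Kb$. Then

$$
a^Tp=\sum_\beta2^\beta\sum_i\xi_{\beta i}-k2^{2Kb}.
$$

Let $\delta=1/(10(g+1)M)$, so that $\log(1/\delta)=O(b)$. Apply Lemma 1 to each inner sum, with its error parameter of order $b$, so that all the sums are recovered with probability at least $1-\delta$. Set $\chi_a(p)=1$ if the recovered value of $a^Tp$ is negative, and $\chi_a(p)=0$ otherwise.

The bit $\chi_a(p)$ is a function of the values of the polynomials of Lemma 1, hence a multilinear polynomial in those values. Its degree in the digits $\xi_{\beta i}$ is therefore at most

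$$
D=O\big(b(\sqrt{sb}+b^2)\big)=O(b^{3/2}\sqrt s).
$$

For fixed $a$, the digit $\xi_{\beta i}$ depends only on $p_i$. So $\chi_a$ is a sum over $\mathbb F_2$ of functions that each depend on at most $D$ coordinates of $p$.

*Step 2: one system.* For a system $\Sigma$ with rows $a_l$, form the random parity test [19, 20]

$$
1+\sum_l\omega_l\chi_{a_l}(p),
$$

where the $\omega_l$ are independent uniform bits. Let $\Psi_\Sigma(p)$ be the product of $g+1$ independent copies of this test, each with its own draws in Step 1.

If $p$ satisfies $\Sigma$, then $\Psi_\Sigma(p)=1$ with probability at least $1-(g+1)M\delta=0.9$. If not, each copy equals one with probability at most $(1+\delta)/2$, so $\Psi_\Sigma(p)=1$ with probability at most $2^{-g}$.

Let $\mathcal B$ consist of the indicator functions of the conditions that prescribe the values of at most $(g+1)D$ coordinates of $p$. Then $\Psi_\Sigma$ is a linear combination of members of $\mathcal B$. If $\kappa$ is small enough,

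$$
|\mathcal B|\le R:=(k2^{Kb+1}+1)^{(g+1)D}=2^{O(gb^{5/2}\sqrt s)}\le N^{1/20}.
$$

The coefficients are found by expanding the products. The multilinear polynomial of Step 1 has at most $2^D\le R$ terms, and the product of two indicators is an indicator or zero. The time per system is thus $R^3\operatorname{poly}(s,M)$, and $R^3\le N2^{-g}$.

*Step 3: estimating the output.* Let $Z_\Sigma$ points satisfy $\Sigma$. Test $O(t2^g)$ random points against $\Sigma$. By Chernoff's bound, this yields a power of two $N_\Sigma$ such that, except with probability $2^{1-t}$,

$$
10\max(Z_\Sigma,N2^{-g})\le N_\Sigma\le O(Z_\Sigma+N2^{-g}).
$$

Group the systems by the value of $N_\Sigma$. There are $O(g)$ groups.

*Step 4: listing.* Consider a group of $W'$ systems with $N_\Sigma=N'$. Put each point independently into one of $N'$ random buckets. For each system, each bucket and each $j\le s$, compute

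$$
\sum_{p\text{ in the bucket}}\Psi_\Sigma(p)\cdot(\text{binary digit }j\text{ of the index of }p)\pmod 2. \tag{3}
$$

For fixed $j$, these numbers are the entries of a matrix product. The first factor is the $W'\times|\mathcal B|$ matrix of coefficients from Step 2. The second is the $|\mathcal B|\times N'$ matrix of the sums (3) for the members of $\mathcal B$.

Since $N'\ge\sqrt N$, we have $|\mathcal B|\le(N')^{1/10}$. Splitting the first factor into blocks of $N'$ rows, all the sums are obtained in time $(W'+N')N'\operatorname{poly}(s)$. For each system and bucket, the $s$ sums spell an index. The point with that index is tested directly, and the pair is reported if the test succeeds.

Suppose that $p$ satisfies $\Sigma$. The expected number of other points in its bucket with $\Psi_\Sigma=1$ is at most $(Z_\Sigma+N2^{-g})/N'\le1/5$. So the pair is reported with probability at least $0.7$. After $t$ independent repetitions of Steps 1, 2 and 4, it is missed with probability at most $2^{-t}$. Summing the failure probabilities, and the times of the groups, completes the proof. □

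## 4 A sieve for complementarity patterns

Let $b\ge\log_2m$ be a positive integer. Let $H$ be a rational symmetric matrix of order $2m$ with eigenvalues in $[1,2^b]$, and let $u$ be a rational vector with $\|u\|\le2^b$. For a pattern $T$, let $\zeta(T)\in\mathbb R^{2m}$ equal $H_{TT}^{-1}u_T$ on $T$ and zero elsewhere. Define

$$
f_i(T)=\zeta_i(T)+\zeta_{m+i}(T)\quad(i\le m),\qquad f_{m+1}(T)=e^T\zeta(T),\qquad f_{m+2}(T)=\operatorname{tr}H_{TT}^{-1}.
$$

The next result finds the patterns on which these functions are large, without visiting all the others.

**Theorem 2** *There is an absolute constant $c_0>0$ such that the following holds whenever $g=\lfloor c_0m^{1/4}b^{-11/4}\rfloor\ge1$. Let $\Lambda\subseteq\{1,\dots,m+2\}$, and let rational thresholds $\theta_l\in[-2^b,2^b]$, $l\in\Lambda$, be given. With probability at least $1-2^{-m}$, a randomized algorithm produces in time $O^*(2^{m-g}+|\mathcal L|)$ a list $\mathcal L$ of patterns such that*

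- *$\mathcal L$ contains every $T$ with $f_l(T)\ge\theta_l$ for all $l\in\Lambda$;*
- *every $T\in\mathcal L$ satisfies $f_l(T)\ge\theta_l-2^{-b}$ for all $l\in\Lambda$.*

*Proof* Let $s=\lfloor c_1\sqrt{m/b}\rfloor$, where $c_1$ is a small constant, and let $S$ consist of the $2s$ indices of the first $s$ complementary pairs. Write $T=P\cup U$, with $P=T\setminus S$ and $U=T\cap S$. For each of the $2^{m-s}$ choices of $P$, compute

$$
\Gamma=H_{PP}^{-1}H_{PS},\qquad C=H_{SS}-H_{SP}\Gamma,\qquad d=u_S-\Gamma^Tu_P,\qquad \Omega=\mathrm{Id}+\Gamma^T\Gamma.
$$

Let $y\in\mathbb R^S$ equal $C_{UU}^{-1}d_U$ on $U$ and zero elsewhere. Block inversion gives

$$
\zeta_S(T)=y,\qquad \zeta_P(T)=H_{PP}^{-1}u_P-\Gamma y,\qquad \operatorname{tr}H_{TT}^{-1}=\operatorname{tr}H_{PP}^{-1}+\operatorname{tr}(C_{UU}^{-1}\Omega_{UU}).
$$

Consequently,

$$
f_l(T)-\theta_l+2^{-b-1}=a_l(P)^T\pi,\qquad \pi=\big(1,\ y,\ \operatorname{tr}(C_{UU}^{-1}\Omega_{UU})\big)\in\mathbb R^{2s+2}. \tag{4}
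$$

Here $a_l(P)$ does not depend on $U$, and $\pi$ depends on $P$ only through the triple $(C,d,\Omega)$.

All these quantities have norm $2^{O(b)}$. The eigenvalues of $C$ are at least one, because $C^{-1}$ is a principal submatrix of $H_{P\cup S,P\cup S}^{-1}$. Hence $\pi$ is a Lipschitz function of the triple, with constant $2^{O(b)}$, within distance $1/2$ of its true value.

Round the entries of the triple to multiples of $2^{-K_0b}$, and call the result the *type* of $P$. Compute $\pi$ from the type instead of the true triple, and round $\pi$ and $a_l(P)$ to the same grid. For a sufficiently large absolute constant $K_0$, the inner product in (4) changes by at most $2^{-b-1}$.

Let $\mathcal L$ be the set of patterns for which the rounded inner products are nonnegative for all $l\in\Lambda$. This list has the two stated properties.

The number of types is $2^{O(s^2b)}$, which is at most $2^{m/2}$ if $c_1$ is small. Sort the sets $P$ by type. For a fixed type, multiplication by $2^{K_0b}$ gives $2^s$ integer points, one for each $U$, and one integer system for each $P$ of that type. All these integers have $O(b)$ digits.

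If $c_0$ is small, then $g\le\kappa\sqrt s/b^{5/2}$ and $2s+g\le m/2$. Apply Theorem 1 to every type with $t=2m+2$. The failure probability is at most $3\cdot2^m2^{-t}\le2^{-m}$, and the total time is

$$
O^*\big(2^{m-s}+2^{m-g}+|\mathcal L|+2^{m/2+2s}\big)=O^*(2^{m-g}+|\mathcal L|).\qquad\square
$$

## 5 Approximation of all the complementary eigenvalues

### 5.1 A problem with a fixed parameter

Let

$$
\mathcal Z=\{z\in\mathbb R^{2m}:\ z\ge0,\ e^Tz=1,\ z_iz_{m+i}=0\ \text{for all }i\le m\}.
$$

We first look for a point of $\mathcal Z$ at which a positive semidefinite form is almost zero. The difficulty is that the form may be almost zero on a subspace of dimension greater than one within the relevant pattern. If this dimension is large, many patterns contain an acceptable point and sampling finds one. If it is small, the undetermined components can be guessed.

**Theorem 3** *There is an absolute constant $c_2>0$ with the following property. Let $b$ be an integer with $\varepsilon=2^{-b}\le1/(64m)$, and let $h=\lfloor c_2m^{1/4}b^{-15/4}\rfloor$. Let $G$ be a rational symmetric positive semidefinite matrix of order $2m$ with $\|G\|\le1$.*

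*A randomized algorithm running in time $O^*(2^{m-h})$ either returns $z\in\mathcal Z$ with $z^TGz\le\varepsilon$ or returns nothing. If some $\bar z\in\mathcal Z$ satisfies $\bar z^TG\bar z\le\varepsilon^{12}$, it returns a point with probability at least $1/2$.*

*Proof* Call a pattern *good* if it contains the support of some $z\in\mathcal Z$ with $z^TGz\le\varepsilon$. This is decided, and $z$ is found, in polynomial time by convex quadratic programming [15]. We may thus assume $h\ge1$.

The algorithm first tests $2^{m-h}$ random patterns. If at least $2^h$ patterns are good, this succeeds with probability greater than $1/2$. Assume from now on that fewer than $2^h$ are good and that $\bar z$ exists.

*The dimension is small.* Let the pattern $T$ contain the support of $\bar z$. Let $V\subseteq\mathbb R^T$ be spanned by the eigenvectors of $G_{TT}$ with eigenvalues at most $\varepsilon/8$, and put $r=\dim V$.

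The set $(\bar z+(V\cap e^\perp))\cap\mathbb R^T_+$ is a nonempty polytope. Any vertex $z$ of it has at least $r-1$ zero components in $T$. Since $\|z-\bar z\|\le\sqrt2$,

$$
\|G^{1/2}z\|\le\varepsilon^6+\sqrt\varepsilon/2\le\sqrt\varepsilon .
$$

Each of those zero components can be exchanged for its complementary index. Hence at least $2^{r-1}$ patterns are good, and so $r\le h$.

*A random regularization.* Put $H=\mathrm{Id}+\varepsilon^{-6}G$. Let $\tilde u$ be uniform in $[-2,2]^{2m}$, and obtain $u$ by rounding its components down to multiples of $\varepsilon^4$. Only $u$ has to be sampled. Let $\Pi$ be the orthogonal projection of $\mathbb R^T$ onto $V$. We claim that

$$
\Pr\big[\|\Pi(\tilde u_T-\bar z)\|\le\varepsilon^3\big]\ge2^{-4bh-1}. \tag{5}
$$

Consider the symmetric box $\mathcal D=\prod_{i\in T}[-(2-\bar z_i),\,2-\bar z_i]$. Its translate $\bar z+\mathcal D$ lies in $[-2,2]^T$ and has relative volume $\prod_i(1-\bar z_i/2)\ge1/2$.

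The projection $\Pi\mathcal D$ lies in an $r$-dimensional ball of radius $2\sqrt m$. It is therefore covered by at most $(1+4\sqrt m/\varepsilon^3)^r\le2^{4bh}$ balls of radius $\varepsilon^3$. By Anderson's inequality [4], among the translates of a symmetric convex set, the centered one has the largest intersection with $\mathcal D$. Applying this to $\{v:\|\Pi v\|\le\varepsilon^3\}$ proves (5).

Suppose that the event in (5) occurs, and write

$$
\zeta(T)-\bar z=H_{TT}^{-1}(u_T-\tilde u_T)+H_{TT}^{-1}(\tilde u_T-\bar z)-(\mathrm{Id}-H_{TT}^{-1})\bar z .
$$

The first term has norm at most $\sqrt m\,\varepsilon^4\le\varepsilon^3$. On $V^\perp$ the eigenvalues of $H_{TT}^{-1}$ are at most $8\varepsilon^5$, so the second has norm at most $\varepsilon^3+24\sqrt m\,\varepsilon^5\le2\varepsilon^3$. Since $(t/(1+t))^2\le t$ for $t\ge0$, the squared norm of the third is at most $\varepsilon^{-6}\bar z^TG\bar z\le\varepsilon^6$. Hence $\|\zeta(T)-\bar z\|\le4\varepsilon^3$, and

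$$
\zeta(T)\ge-\varepsilon^2e,\qquad e^T\zeta(T)\ge3/4. \tag{6}
$$

*Using the sieve.* Apply Theorem 2 to the conditions (6), with $7b$ in place of $b$. For any listed pattern $T'$, the vector $\zeta=\zeta(T')$ satisfies $\zeta\ge-2\varepsilon^2e$ and $e^T\zeta\ge1/2$. Moreover,

$$
\zeta^TG\zeta\le\varepsilon^6\zeta^TH\zeta=\varepsilon^6u^T\zeta\le4m\varepsilon^6 .
$$

Let $\zeta_+$ be the positive part of $\zeta$ and $z=\zeta_+/e^T\zeta_+$. Then $z\in\mathcal Z$ and

$$
\|G^{1/2}z\|\le2(2\sqrt m\,\varepsilon^3+2\sqrt m\,\varepsilon^2)\le\sqrt\varepsilon .
$$

So every listed pattern is good, and the list has fewer than $2^h$ members. We abort a run if it exceeds the corresponding time bound, and we test the patterns that it lists.

By (5), $2^{4bh+3}$ independent runs find a good pattern with probability at least $1/2$. If $c_2$ is small, the parameter $g$ of Theorem 2 satisfies $g\ge5bh$. The total time is then $O^*(2^{4bh}(2^{m-g}+2^h))=O^*(2^{m-h})$. □

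### 5.2 The general problem

**Theorem 4** *There is an absolute constant $c>0$ with the following property. Let $(A,B)$ be admissible, let $|J|=m$, and let $\varepsilon=2^{-b}$, where $b$ is an integer with $\log_2(64m)\le b\le cm^{1/19}$. A randomized algorithm running in time*

$$
O^*\big(2^{\,m-cm^{1/4}/b^{15/4}}\big)
$$

*returns a list of $\varepsilon$-solutions of GEiCP$_J$. With probability at least $1-2^{-n}$, for every complementary eigenvalue $\lambda$ the list contains a triple $(\tau,x,w)$ with $|\tau-1/(1+\lambda)|\le\varepsilon$.*

*Proof* Let $\Delta=\varepsilon^{26}$. For each grid point $\tau=(j+\frac12)\Delta$, $0\le j<1/\Delta$, put $Q=Q(\tau)$ and perform two searches.

The first looks for a nonzero vector $x$, supported on $\bar J$, with $\|Qx\|^2-\varepsilon^2\|x\|^2\le0$. Rational diagonalization of this quadratic form finds one in polynomial time if it exists. Then $(\tau,x,0)$ is an $\varepsilon$-solution.

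For the second search, write $z=(x_J,w_J)$, set $w_{\bar J}=0$, and define $G$ by

$$
z^TGz=\tfrac12\min_{x_{\bar J}}\big(\|Qx-w\|^2+\Delta^2\|x_{\bar J}\|^2\big).
$$

This is a rational positive semidefinite matrix, computable in polynomial time. Taking $x_{\bar J}=0$ shows that $\|G\|\le1$. Apply Theorem 3 to $G$, with $\varepsilon^4$ in place of $\varepsilon$, and repeat $n+26b$ times.

If a point $z$ is returned, complete it by the minimizing $x_{\bar J}$. Then $\|Qx-w\|\le\sqrt2\,\varepsilon^2$ and

$$
m^{-1/2}\le\|z\|\le\|x\|+\|w\|\le2\|x\|+\|Qx-w\|.
$$

Thus $\|x\|\ge1/(4\sqrt m)$, and $(\tau,x,w)$ is an $\varepsilon$-solution.

Now consider an exact solution $Q(\tau^*)x^*=w^*$ with $\|x^*\|=1$, and let $\tau$ be a nearest grid point. Then $\|Qx^*-w^*\|\le\Delta$. Put $\alpha=e^Tx_J^*+e^Tw_J^*$.

If $\alpha<\varepsilon/8$, setting $x_J^*$ to zero leaves a vector $x$ with $\|x\|\ge1/2$ and $\|Qx\|\le\Delta+\alpha\le\varepsilon/4$. So the first search succeeds.

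If $\alpha\ge\varepsilon/8$, the point $\bar z=(x_J^*,w_J^*)/\alpha$ belongs to $\mathcal Z$ and

$$
\bar z^TG\bar z\le\Delta^2/\alpha^2\le64\varepsilon^{50}\le(\varepsilon^4)^{12}.
$$

So the second search fails with probability at most $2^{-n-26b}$. A union bound over the $2^{26b}$ grid points gives the stated probability.

The time is $O^*(2^{26b+m-h})$, where $h=\lfloor c_2m^{1/4}(4b)^{-15/4}\rfloor$. For small $c$, the condition $b\le cm^{1/19}$ implies $26b\le h/2$, and the bound follows. □

In particular, with high probability the algorithm either solves a problem within distance $\varepsilon$ of the given one or correctly reports that the given one has no solution.

Two special cases are worth noting. Suppose that $A$ is symmetric, $B=\mathrm{Id}$ and $m=n$. If the maximum $\lambda^*$ of the Rayleigh quotient on the nonnegative orthant is positive, it is a complementary eigenvalue [18]. Every $\varepsilon$-solution satisfies $|x^TQ(\tau)x|\le\varepsilon\|x\|^2$. It follows that the list contains, with high probability, a vector whose quotient is at least $\lambda^*-8\varepsilon$. Thus the global optimization problem of [13, Sect. 2], and with it the copositivity of $-A$, is settled to that accuracy.

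Next, consider an LCP $w=Mx+q$ of order $n$, with $\|M\|,\|q\|\le1$, that has a solution with $e^T(x+w)\le\rho$ for some given $\rho\ge1$. Add one complementary pair of slack variables, and apply Theorem 3 to the form

$$
\|Mx-w+\rho^{-1}(e^Tz)q\|^2/(4n+8).
$$

After multiplication by $\rho$, its output is a nonnegative complementary pair with residual at most $\rho\sqrt{(4n+8)\varepsilon}$.

## 6 Exact solution of randomly perturbed problems

In this section $m=n$, and the data are perturbed in the manner of smoothed analysis [21]. The sieve is used to list a set of patterns that includes all those carrying a solution, and the exact test is applied to the list. Two lemmas are needed to show that the list is short. In both, matrix spaces carry the Frobenius distance.

**Lemma 2** *Let $X\in\mathbb R^N$ be Gaussian, with any mean and covariance $\sigma^2\mathrm{Id}$. Let $\mathcal V$ be a real algebraic set of codimension at least $k\in\{1,4\}$, where $k\le N$, defined by polynomials of degree at most $d$. Then, for an absolute constant $C$ and all $t>0$,*

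$$
\Pr[\operatorname{dist}(X,\mathcal V)\le t]\le(CNdt/\sigma)^k .
$$

*Proof* For a uniform point in any ball of radius $r$, Basu and Lerario [6] bound this probability by

$$
4(4Ndt/r)^k\big(1+(4d+1)t/r\big)^{N-k}.
$$

This gives a bound $(C'Ndt/r)^k$ when $t\le r/(5Nd)$, and that bound is trivial otherwise. The Gaussian law is a mixture of uniform laws on concentric balls, where $r/\sigma$ has the $\chi$ distribution with $N+2$ degrees of freedom. The moment of order $-k$ of that distribution is bounded by an absolute constant. □

**Lemma 3** *For a pattern $T$, let $\mathcal S_T$ be the set of all real pairs $(A,B)$ for which $T$ carries a solution of the EiCP. The boundary of $\mathcal S_T$ lies in the zero set $\mathcal V_T$ of a nonzero polynomial of degree $O(n^3)$.*

*Proof* Let $I=I(T)$. If $I$ is empty, so is $\mathcal S_T$. Otherwise, let $p(\lambda)=\det(\lambda B-A)_{II}$, and let $v(\lambda)$ be the first column of the adjugate of $(\lambda B-A)_{II}$, extended by zeros.

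Multiply together $\det A_{II}$, $\det B_{II}$, the discriminant of $p$, and the resultants of $p$ with $v_i$ for $i\in I$ and with $((\lambda B-A)v)_i$ for $i\notin I$. The product has degree $O(n^3)$ in the entries of $(A,B)$.

This product is not identically zero. To see this, take $B=\mathrm{Id}$ and let $A_{II}$ have distinct nonzero real eigenvalues. Choose its eigenvector matrix so that neither that matrix nor its inverse has a zero entry, and take the other rows of $A$ generic.

Where the product is nonzero, $p$ has $|I|$ simple nonzero roots. At each root, $v$ spans the kernel, and all the components of $x$ and $w$ selected by $T$ are nonzero. Under a small change of $(A,B)$, real roots remain real, nonreal roots remain nonreal, and none of these signs changes. Membership in $\mathcal S_T$ is therefore locally constant. □

**Theorem 5** *There are an absolute constant $c>0$ and a randomized algorithm with the following properties for all large $n$, where $h=\lceil cn^{1/15}\rceil$. On every admissible pair, the algorithm runs in time $O^*(2^{n-h})$.*

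*Let $(A,B)$ be obtained from an arbitrary real pair by adding independent $N(0,\sigma^2)$ variables to all the entries, with $\sigma\ge2^{-h}$, and rounding to at least $n$ binary places. Except with probability $2^{-h}$, if $(A,B)$ is admissible, then the algorithm returns an exact solution of the EiCP or correctly reports that there is none.*

Admissibility itself holds with probability $1-2^{-\Omega(n)}$ if, for example, the unperturbed matrices have norm at most $1/2$, the symmetric part of the second has least eigenvalue $\beta>0$, and $\sigma\le\beta/(8\sqrt n)$.

*Proof* Put $\Delta=2^{-24h}$ and $\rho=\Delta^{1/3}$. The algorithm first applies the exact test to $n2^{n-h}$ random patterns. If at least $2^h$ patterns carry solutions, this succeeds except with probability $\exp(-n)$. Assume henceforth that fewer do.

For each $\tau=(j+\frac12)\Delta$, $0\le j<1/\Delta$, let $E=[\,Q(\tau)\ \ -\mathrm{Id}\,]$ and

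$$
H=\mathrm{Id}+\Delta^{-2}E^TE,\qquad H'=\mathrm{Id}+\rho^{-2}E^TE .
$$

Apply Theorem 2 twice, with $b=72h$ and $u=e$. The first list is formed with $H'$ and the condition

$$
\operatorname{tr}(H'_{TT})^{-1}\ge1.4. \tag{7}
$$

The second is formed with $H$ and the conditions

$$
\operatorname{tr}H_{TT}^{-1}\ge0.5,\qquad \zeta(T)\ge-\sqrt\Delta\,e,\qquad e^T\zeta(T)\ge0.4. \tag{8}
$$

Every listed pattern receives the exact test. If none passes, the algorithm reports that there is no solution.

*No solution is missed.* Let $E_T$ be the square matrix formed by the columns of $E$ in $T$, with singular values $s_1\le s_2\le\cdots$. Suppose that $T$ carries a solution $Q(\tau^*)x^*=w^*$, scaled so that $z^*=(x^*,w^*)$ is a unit vector. At a nearest grid point, $\|Ez^*\|\le\Delta$, so $s_1\le\Delta$. If $s_2\le\rho$, then (7) holds.

Suppose that $s_2>\rho$. Then a unit right singular vector $v$ for $s_1$ satisfies $\|v-z^*\|\le2\Delta/\rho$. Also

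$$
H_{TT}^{-1}=\gamma vv^T+Y,
$$

where $\gamma\in[1/2,1]$ and $Y$ is positive semidefinite with $\|Y\|\le\Delta^2/\rho^2$. The trace is thus at least $1/2$. Since $z^*\ge0$ and $e^Tz^*\ge1$, we also have $\zeta(T)\ge-3\sqrt n\,\Delta^{2/3}e$ and $e^T\zeta(T)\ge\gamma(e^Tv)^2\ge0.4$ for large $n$. Hence (8) holds.

*Passing to the Gaussian pair.* Let $X$ denote the pair before rounding, and $Q^X(\tau)$ its pencil. Rounding moves the pair by $O(n2^{-n})$, which is negligible compared with $\Delta$. With $I=I(T)$, and up to permutations,

$$
E_T=\begin{pmatrix}Q_{II}&0\\0&\mathrm{Id}\end{pmatrix}\begin{pmatrix}\mathrm{Id}&0\\Q_{\bar II}&-\mathrm{Id}\end{pmatrix}.
$$

The second factor is its own inverse and has norm at most two. So if $s_k\le t<1/2$, then $Q_{II}$ has at least $k$ singular values not exceeding $2t$.

The entries of $Q^X(\tau)$ are independent Gaussians with a common standard deviation of at least $\sigma/\sqrt2$. Conditionally on $Q^X(\tau)$, those of $Q^X(\tau')$ are independent Gaussians with a common standard deviation of at least $\sigma|\tau-\tau'|$.

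*The first lists.* A listed pattern has trace at least $1.3$ in (7), whence $s_2\le2\sqrt n\,\rho$. Thus $Q^X(\tau)_{II}$ is within $O(\sqrt n\,\rho)$ of the set of matrices of corank at least two. That set has codimension four and is defined by minors. By Lemma 2, the expected number of grid points at which this happens for a given $T$ is at most

$$
n^{O(1)}\Delta^{-1}(2^h\rho)^4=n^{O(1)}2^{-4h}.
$$

*The second lists.* A listed pattern has trace at least $0.4$, whence $s_1\le2\sqrt n\,\Delta$. Let $\nu_T$ count the grid points at which $Q^X(\tau)_{II}$ has a singular value not exceeding $5\sqrt n\,\Delta$. The pattern $T$ occurs in at most $\nu_T$ of the second lists.

By Lemma 2, a given grid point is counted with probability at most $n^{O(1)}2^h\Delta$. Conditionally on this, a point $j$ steps away is counted with probability at most $n^{O(1)}2^h/j$. Therefore

$$
\mathbb E\,\nu_T^2\le n^{O(1)}2^{2h}. \tag{9}
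$$

A listed pattern also satisfies $\zeta\ge-2\sqrt\Delta\,e$, $e^T\zeta\ge0.3$, and $\|E\zeta\|^2\le\Delta^2e^T\zeta\le n\Delta^2$. Write $\zeta_+=(x,w)$. Then $\|Qx-w\|\le4\sqrt{n\Delta}$ and $\|\zeta_+\|\ge0.3/\sqrt n$. As in Theorem 4, this gives $\|x\|\ge0.1/\sqrt n$. By (2), the input lies within $O(n\sqrt\Delta)$ of $\mathcal S_T$.

If $T$ carries no solution, the input is outside $\mathcal S_T$. Lemma 3 then shows that $X$ is within $O(n\sqrt\Delta)$ of $\mathcal V_T$. Call this event $\mathcal F_T$. Lemma 2 gives $\Pr[\mathcal F_T]\le n^{O(1)}2^h\sqrt\Delta$. By (9) and the Cauchy–Schwarz inequality,

$$
\mathbb E[\nu_T\mathbf 1_{\mathcal F_T}]\le n^{O(1)}2^{3h/2}\Delta^{1/4}\le n^{O(1)}2^{-4h}.
$$

*The total time.* Sum these two expectations over all $T$ and apply Markov's inequality. Except with probability $n^{O(1)}2^{-3h}$, the patterns that carry no solution account for at most $2^{n-h}$ list entries. The other patterns account for at most $2^{25h+1}$ entries.

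The sieve is run $2^{24h+1}$ times. If $c$ is small, its parameter $g=\lfloor c_0n^{1/4}(72h)^{-11/4}\rfloor$ is at least $25h$. The total time is then $O^*(2^{n-h})$, and the algorithm is stopped if it exceeds this bound. For large $n$, all the failure probabilities, including $2^{-n}$ for each run of the sieve, add up to less than $2^{-h}$. □

## 7 Comparison with the RLT-based branch-and-bound method

The method BBRLT [13, Sect. 4] searches a prescribed interval for $x_{n+1}=1/\lambda$. It discards a node when its linear relaxation LP$(k)$ is infeasible or has a positive value. Otherwise, unless a solution has been found, it splits the interval or branches on $w_i=0$ or $x_i=0$. An adaptation of Jeroslow's parity example [12] shows that it does not achieve the above savings.

Let $q$ be odd and $n=q+3$. Use the indices $0,1,\dots,q,+,-$, and put $\ell(x)=2\sum_{i=1}^qx_i-qx_0$. Take $B=\mathrm{Id}$, and define $A$ so that $w=(\lambda B-A)x$ reads

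$$
w_0=(\lambda-1)x_0,\qquad w_i=(\lambda-2)x_i+x_0\quad(1\le i\le q),\qquad w_\pm=(\lambda-2)x_\pm\pm\ell(x). \tag{10}
$$

**Theorem 6** *For $\lambda\in[1/2,3/2]$, no nonnegative complementary vectors $x,w$ with $\|x\|_\infty=1$ satisfy all the equations (10) to within $\delta=1/(30q)$. On the interval $3/4\le1/\lambda\le3/2$, BBRLT generates at least $\binom{q}{(q-1)/2}=\Omega(2^n/\sqrt n)$ nodes.*

*Proof* Suppose that such vectors exist. The last two equations give $x_\pm\le4\delta$ and $|\ell(x)|\le\delta$. If $x_i>0$ with $1\le i\le q$, then $|x_0-(2-\lambda)x_i|\le\delta$. Since $\|x\|_\infty=1$, it follows that $x_0\ge1/3$.

Hence $w_0=0$ and $|\lambda-1|\le3\delta$. Each positive $x_i$ with $1\le i\le q$ is then within $4\delta$ of $x_0$. If there are $j$ of them, then

$$
1/3\le|2j-q|\,x_0\le\delta+8q\delta<1/3,
$$

which is impossible.

For the second claim, take $S\subseteq\{1,\dots,q\}$ with $|S|=(q-1)/2$, and descend the tree as follows. At an interval split, choose a child whose interval contains $1$. At a complementarity branch, choose $w_i=0$ if $i\in S\cup\{0\}$, and $x_i=0$ otherwise.

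Suppose that at a node on this path some $j\in\{1,\dots,q\}\setminus S$ has not been fixed. Consider the normalized indicator vectors of $S\cup\{0\}$ and $S\cup\{0,j\}$, with $\lambda=1$, and give every RLT product variable its true value. Both points have objective value zero, and both satisfy all the constraints of the relaxation except $w_\pm\ge0$.

The function $\ell$ is negative at the first point and positive at the second. A convex combination therefore has $w_\pm=0$ and is feasible with value zero. So the node is branched.

The path can thus end only after all the indices in $\{1,\dots,q\}\setminus S$ have been fixed at zero, and its last node then determines $S$. Either the tree is infinite, or distinct sets $S$ lead to distinct leaves. □

The pair $(A,B)/(5q)$ is admissible. By the first claim, for large $n$ it has no $\varepsilon$-solution with $\lambda\in[1/2,3/2]$ when $\varepsilon\le n^{-3}$. Theorem 4 therefore settles the same question, with exponentially small error probability, in time $2^{n-n^{1/4-o(1)}}$.

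## 8 Conclusions

Complete enumeration is not optimal for the eigenvalue complementarity problem in the range of accuracy of Theorem 4. Nor is it optimal for the exact EiCP after a small random perturbation. No structure beyond the positive definiteness of $B$ is needed.

These results have three limitations. The algorithms use exponential memory and fast rectangular matrix multiplication, so they are not proposed for practical use and no computational experience is reported. The saving is superpolynomial but does not give a bound $(2-\eta)^n$ with $\eta>0$. Finally, the rounding in Theorem 2 is essential to the argument, so whether exact worst-case instances admit a superpolynomial saving remains open.
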